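# Computational Limits of Length Optimization in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Kiyani, Pappas and Hassani shorten conformal prediction sets by learning a covariate-dependent threshold for a fixed score. Their minimax problem recovers the shortest valid thresholded sets when the threshold class is realizable, and they leave finite-sample length optimality open. We determine how much of it is attainable in polynomial time, for realizable linear thresholds and symmetric unimodal noise.

Under marginal coverage, we give an algorithm whose sets have $K$ times the optimal length at level $\alpha$ and miscoverage $\kappa(K)\alpha$. The function $\kappa$ is explicit, and $\kappa(1)=3$. Assuming subexponential hardness of Learning with Errors (LWE), this factor cannot be lowered for any $K$. When the optimum is defined by a class of covariate shifts, the best attainable marginal miscoverage rises to $\alpha+1/(4K)$, which split conformal prediction already achieves. Both lower bounds allow sets of any form, and hold unconditionally for statistical query algorithms.

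## 1 Introduction

Let $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ be i.i.d. A conformal method uses the first $n$ pairs to build a set $C(X_{n+1})$ that misses $Y_{n+1}$ with probability about $\alpha$. Given a score $S$, the split conformal method returns $\{y:S(x,y)\le\tau\}$ for a constant $\tau$. The CPL method of Kiyani, Pappas and Hassani [1] replaces $\tau$ by a learned function $h(x)$, chosen to minimize average length subject to coverage constraints. In their language and image experiments, $h$ is a linear head on frozen features.

Their theory has two parts. In the population, the minimax problem behind CPL finds the optimal threshold if the class contains it. In finite samples, stationary points have approximately valid coverage, but no length guarantee is given. The authors propose finite-sample length optimality as a direction for future work. Since exhaustive search achieves it by uniform convergence [4, 5], the remaining question is computational: *how close can an efficient algorithm come to the optimal length?*

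**Example.** Let $\alpha=0.1$, and let the noise be uniform on $[-W,W]$, where $W$ depends on the covariate. Suppose $W$ equals $0.6$, $1$, or a very large number, with probabilities $0.15$, $0.75$ and $0.10$. The optimal sets cover the first two kinds of covariate completely and are empty on the third. Their average radius is $0.84$. A constant radius of $0.84$ covers only $78\%$ of labels.

We will encode an arbitrarily small perturbation of this example so that the optimal threshold is exactly linear in the features. Yet no efficient algorithm can distinguish the labels from labels independent of the covariates. At the optimal length, efficient algorithms therefore get essentially $78\%$ coverage instead of $90\%$.

**Contributions.** For $K\ge1$, define

$$
\kappa(K)=1+\sup_{0<r<1}\,2(1-r)\Big(K-\frac{K-1}{r^2}\Big). \tag{1}
$$

Thus $\kappa(1)=3$, $\kappa(1.1)\approx1.70$ and $\kappa(2)\approx1.19$. The table gives the smallest miscoverage that can be guaranteed on the realizable instances of Section 2, using $K$ times the optimal length.

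| Computation | Constraint defining the optimum | Marginal miscoverage | Source |
|---|---|---|---|
| Unlimited | Either | at most $\alpha$ | Uniform convergence |
| Polynomial time | Marginal coverage | $\kappa(K)\alpha$, sharp as $\alpha\to0$ | Theorems 1 and 2 |
| Polynomial time | A class of covariate shifts | $\alpha+\frac1{4K}$, sharp for all $\alpha<\frac12$ | Theorem 3 |

In particular, matching the optimal length under marginal coverage costs a factor of three in miscoverage. The lower bounds apply to CPL run for any polynomial number of steps, and to any efficient replacement for it.

**Further Related Work.**

**Length optimality.** The level-set form of optimal prediction sets is studied in [3], and validity over a class of shifts comes from [2]. Statistical guarantees are known for constrained empirical length minimization [4, 5] and for highest-density sets [6]. The closest computational work is by Gao, Shan, Srinivas and Vijayaraghavan [7]. They treat high-dimensional labels without covariates, and their hardness results concern algorithms that must output a ball. Our labels are one-dimensional and the output is unrestricted. We know of no earlier matching computational bounds for the tradeoff between length and coverage.

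**Learning with Massart noise.** Our algorithm adapts ideas from halfspace learning [8]: cutting planes [9], inverse-margin weights [10, 11], and outlier removal [12]. Our lower bounds build on [13–18]. In particular, hiding a polynomial behind waves of slightly different frequencies is due to Diakonikolas and Kane [13]. Generating such waves from LWE is due to Diakonikolas, Kane, Manurangsi and Ren [15].

In those works only the sign of the polynomial matters. Here its value must equal the optimal radius, and the coverage constraints must hold exactly. We achieve both through corrections that contain no low frequencies, with no loss in the constant.

## 2 Problem Formulation

### 2.1 Preliminaries on validity and realizability

Labels are real, a model $\hat y$ is given, and $S=|Y-\hat y(X)|$. Write $t_\pm=\max(\pm t,0)$. A threshold $h$ defines the set $C_h(x)=\{y:|y-\hat y(x)|\le h(x)\}$, of length $2h(x)_+$.

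Let $\mathcal F$ be the span of the coordinates of a given map $\Phi$, and assume it contains the constants. Following [1, 2], sets $C$ are *valid* at level $\alpha$ if

$$
\mathbb E\big[f(X)\{\mathbf 1[Y\in C(X)]-(1-\alpha)\}\big]=0\qquad\text{for all }f\in\mathcal F.
$$

Marginal coverage is the case where $\mathcal F$ consists of the constants. Let $\mathrm{OPT}$ be the least expected length of valid sets. The threshold class is

$$
\mathcal H=\{h_w=\langle w,\Psi(\cdot)\rangle:\|w\|\le B\},
\qquad \Psi(X)\in\mathbb R^k,\quad \mathbb E\|\Psi(X)\|^2\le1.
$$

We take $B\ge1$, and use one further parameter $M\ge1$ for all regularity bounds.

**Assumption 1 (Unimodal noise).** Given $X=x$, the label is symmetric about $\hat y(x)$, and $S$ has a nonincreasing density $p(\cdot|x)\le M$ on $[0,\infty)$. Its distribution function is denoted $F(\cdot|x)$.

**Assumption 2 (Realizability).** There are $h^*\in\mathcal H$ and $f^*\in\mathcal F$, with $f^*\le M$, such that:

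1. $C_{h^*}$ is valid at level $\alpha$.
2. For every $x$, the value $h^*(x)$ maximizes $f^*(x)F(t|x)-t_+$ over $t\in\mathbb R$.
3. For $0<\eta\le\frac12$, we have $\mathbb E\,\mathrm{Leb}\{s\ge0:|f^*(X)p(s|X)-1|\le\eta\}\le M\sqrt\eta$.

The first two conditions say that $(2f^*,h^*)$ is a saddle point of the minimax problem of [1] over all measurable thresholds. This is the realizability condition used there. By Assumption 1, centered intervals have the most coverage for their length. Weak duality therefore gives $\mathrm{OPT}=2\mathbb E h^*_+$, even among sets of arbitrary shape. Comparison with $t=0$ gives $h^*_+\le f^*_+\le M$.

The third condition is a standard margin condition for level sets [19]. Gaussian noise with variance bounded above and below satisfies it for a suitable $M$.

### 2.2 Problem Statement

> **The $(K,\alpha')$ Problem at level $\alpha$:** Given $\varepsilon\in(0,1)$, $M$, $B$, and samples from a distribution satisfying Assumptions 1 and 2, output sets $C$ with
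> $$\Pr(Y_{n+1}\notin C(X_{n+1}))\le\alpha'+\varepsilon,\qquad \mathbb E\,\mathrm{len}(C(X_{n+1}))\le K\cdot\mathrm{OPT}+\varepsilon.$$

An algorithm is *efficient* if training and testing membership in $C(x)$ take time polynomial in $M$, $\log B$, $1/\varepsilon$ and the dimensions of $X,\Phi,\Psi$. We count operations on real numbers. The sets may be randomized and need not come from $\mathcal H$. We require only marginal coverage of the output, which strengthens the lower bounds.

## 3 The Cost of a Constant Threshold

We begin in the population, with two bounds on the coverage lost by ignoring the covariates.

### 3.1 Arbitrary Populations

**Proposition 1.** *Under Assumption 1, suppose $C_h$ has marginal miscoverage $\alpha$. Then the constant threshold $\tau=K\,\mathbb E h_+$ has miscoverage at most $\alpha+1/(4K)$.*

To see that this is sharp, let $S$ be uniform on $[0,W]$, where $W$ is determined by $X$. With $f^*=1$, it is optimal to use radius $W$ when $W\le1$ and the empty set otherwise. Put

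$$
\alpha=\Pr(W>1),\qquad \ell=\mathbb E\big[W\mathbf 1[W\le1]\big],\qquad
\mathrm{mis}_K(W)=\mathbb E(1-K\ell/W)_+. \tag{2}
$$

The last quantity is the miscoverage of the constant radius $K\ell$.

**Example 1.** Let $\alpha<\frac12$. Let $W$ approach the values $0,1,\infty$ with probabilities $1-\alpha-\frac1{2K}$, $\frac1{2K}$, $\alpha$, the middle value approaching from below. Then $K\ell\to\frac12$ and $\mathrm{mis}_K(W)\to\alpha+\frac1{4K}$.

### 3.2 Diffuse Regions

Suppose $f^*$ is a constant $\lambda^*$. Call a region *diffuse* if the average score density at zero on that region is at most $1/\lambda^*$. On such a region, the loss is proportional to the optimal rule's own miscoverage. We describe regions by weights $\chi(x)\in[0,1]$ and allow small errors.

**Proposition 2.** *Under Assumptions 1 and 2 with $f^*=\lambda^*$, suppose $\mathbb E\chi>0$ and*

$$
\mathbb E\big[\chi\,\{\lambda^*F(\sigma|X)/\sigma-1\}\big]\le2\xi \tag{3}
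$$

*for some $\sigma,\xi>0$. Then $\tau=K\,\mathbb E[\chi h^*_+]/\mathbb E\chi$ satisfies*

$$
\mathbb E\big[\chi\{F(h^*|X)-F(\tau|X)\}\big]
\le(\kappa(K)-1)\,\mathbb E\big[\chi\{1-F(h^*|X)\}\big]+2\xi+3M\sigma.
$$

**Example 2.** For $0<r<1$, let $W$ take the values $1-r,\ 1,\ \infty$ with probabilities

$$
\frac{r(1-r)}{2-r},\qquad\frac{2(1-r)}{2-r},\qquad\frac{r^2}{2-r}.
$$

Then $\mathbb E[1/W]=1$, so the whole population is diffuse. Also $\alpha=r^2/(2-r)$ and $\ell=1-r^2$. The last two values of $W$ give

$$
\mathrm{mis}_K(W)\ge\alpha\Big\{1+2(1-r)\Big(K-\frac{K-1}{r^2}\Big)\Big\}. \tag{4}
$$

Hence $\kappa(K)$ is the best constant in Proposition 2. The example in the introduction has $r=0.4$.

## 4 Finite Sample Setting: An Efficient Algorithm

Under marginal coverage, $\lambda^*F(t|x)-t_+$ is concave for $t\ge0$ and flat for $t\le0$. The empty set is thus the only source of nonconcavity. We extend the gradient at zero to negative $t$, with a weight proportional to $1/|t|$. The resulting cuts lead to a linear head that is accurate where it is positive, and whose negative region is diffuse. We give that region a constant radius.

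Set $\xi=(\varepsilon/(50M^2))^3$ and $\sigma=\xi^2/(6M^2)$. With the convention $\xi/0=\infty$, define

$$
v(t)=\min(1,\xi/t_-),\qquad
\chi(t)=\min(1,t_-/\xi),\qquad
g_\lambda(t,s)=1-\frac\lambda\sigma\mathbf 1[t\le s<t+\sigma].
$$

> **Algorithm 1.** Let $N$ be a sufficiently large polynomial in $k,K,M,\log B,1/\varepsilon$.
>
> 1. For each $\lambda=M(1-\sigma)^j\ge1/(2M)$, $j\ge0$, run the ellipsoid method for $T=O(k^2\log(BMN/\sigma))$ steps, starting from the ball of radius $B+1$. At a center $w$, keep the half-space $\{w':\langle G,w-w'\rangle\ge0\}$, and stop if $G=0$. If $\|w\|>B+1$, take $G=w$. Otherwise:
>    - Record $w$, draw $N$ fresh samples, and set $\psi_i=v(h_w(X_i))\Psi(X_i)$.
>    - Start with $I=\{1,\dots,N\}$ and write $\Sigma_I=(3B)^{-2}\mathrm{Id}+\sum_{i\in I}\psi_i\psi_i^\top$. While some $i\in I$ has $\psi_i^\top\Sigma_I^{-1}\psi_i>N^{-1/2}$, delete it.
>    - Take $G=N^{-1}\sum_{i\in I}g_\lambda(h_w(X_i)_+,S_i)\,\psi_i$.
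> 2. For every recorded $w$ and every multiple $\tau$ of $\xi$ in $[0,KM+1]$, form the candidate
> $$h_{w,\tau}(x)=\min(h_w(x)_+,M)+\tau\chi(h_w(x)).$$
> 3. On $N$ fresh samples, return the empirically shortest candidate with empirical miscoverage at most $\kappa(K)\alpha+3\varepsilon/8$. If there is none, return any candidate.

### 4.1 Finite Sample Guarantees

**Theorem 1.** *Under marginal coverage, Algorithm 1 efficiently solves the $(K,\kappa(K)\alpha)$ Problem for every $K\ge1$ and $\alpha\in(0,1)$.*

No assumption is made on the law of the features beyond their second moment. The head $h^*$ may take exponentially large negative values, since the running time depends only on $\log B$.

## 5 Lower Bounds

**Assumption 3 (LWE).** There is a sequence $\nu_m\to0$ with the following property. Draw a secret $z$ uniformly from $\{\pm1\}^m$. Consider independent samples $(a,\langle z,a\rangle+e'\bmod1)$, where $a$ is uniform on $[0,1)^m$ and $e'\sim\mathcal N(0,\nu_m^2)$. No nonuniform algorithm running in time $2^{O(m^{0.8})}$ distinguishes these from uniform samples with constant advantage.

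By [15, Lemma 2.5], this follows from the standard assumption that LWE with polynomial modulus is hard in time $2^{O(m^\beta)}$ for every $\beta<1$, taken against nonuniform algorithms.

A *statistical query* (SQ) algorithm accesses the distribution only through expectations of functions bounded by one, answered to a given tolerance. It is efficient if the number of queries and the inverse tolerance are polynomial. We call a problem *hard* if, for some fixed $M$ and $\varepsilon$, both of the following hold:

- No efficient SQ algorithm solves it.
- Under Assumption 3, no efficient algorithm solves it.

The next result turns the examples of Section 3 into hard instances.

**Proposition 3.** *Let $W$ take finitely many values in $(0,\infty)\setminus\{1\}$, including values on both sides of $1$. Define $\alpha$ by (2), and let $0\le\alpha'<\mathrm{mis}_K(W)$. The $(K,\alpha')$ Problem at level $\alpha$ is hard in each of the following cases:*

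*(i) $\mathcal F$ is the space of polynomials in $X$ of degree at most two.*

*(ii) Coverage is marginal and $\mathbb E[1/W]<1$.*

*In the hard instances, $X$ is standard Gaussian and $\Psi$ consists of polynomials.*

The optimal threshold in these instances is a polynomial in one hidden projection of $X$, and it is negative in the tails. Realizability then requires the empty set to be optimal there. In case (i), the multiplier $f^*$ can become negative. In case (ii), it is constant, so the tails must be diffuse instead. This difference accounts for the two tradeoffs.

### 5.1 Part I: Marginal Coverage

**Theorem 2.** *Let $K\ge1$ and $0\le\kappa'<\kappa(K)$. There is $\alpha_0>0$ such that, for every $\alpha\in(0,\alpha_0]$, the $(K,\kappa'\alpha)$ Problem under marginal coverage is hard.*

Since $\kappa(K)>1$ for all $K$, no efficient algorithm keeps the nominal coverage at every level while approximating the optimal length within a constant factor.

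### 5.2 Part II: A Class of Covariate Shifts

**Theorem 3.** *Let $K\ge1$ and $0<\alpha<\frac12$. For every $\mathcal F$, split conformal prediction efficiently solves the $(K,\alpha+\frac1{4K})$ Problem. For quadratic $\mathcal F$, the $(K,\alpha')$ Problem is hard whenever $0\le\alpha'<\alpha+\frac1{4K}$.*

**Remark.** The optimal threshold in these instances is also marginally valid. So the same lower bound holds under marginal coverage if realizability is dropped and the benchmark is the shortest valid member of $\mathcal H$. That benchmark is the Relaxed Primary Problem of [1]. Proposition 1 again gives a matching upper bound.

## 6 Conclusion and Discussion

Realizability closes the duality gap in length optimization, but it does not make the optimum efficiently learnable. Under marginal coverage, it reduces the unavoidable coverage loss from $1/(4K)$ to $(\kappa(K)-1)\alpha$. For a general class of shifts, it gives no worst-case improvement over a constant threshold.

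The lower bounds are worst-case and superpolynomial rather than exponential, so they are consistent with the empirical gains reported in [1]. Algorithm 1 uses unimodality and the margin condition, and we have not optimized its running time. The quadratic shifts in Theorem 3 are unbounded, and the tradeoff for many overlapping groups remains open.

## A Outline

Appendix B proves four technical lemmas. Appendices C, D and E prove the results of Sections 3, 4 and 5, respectively.

## B Technical Lemmas

Write $\mu=\kappa(K)-1$. By (1), $0\le\mu\le2$.

**Lemma 1.** *For $y,t\in(0,1]$ and $\ell=y(2-y)$,*

$$
(1-K\ell/t)_+\le\mu\,\frac{(t-y)^2}{2yt}.
$$

**Proof.** We may assume $t>K\ell\ge y$. Put $r=1-y/t\in(0,1)$. Then $1-r^2=(y/t)(2-y/t)\le\ell/t$. By (1),

$$
1-K\ell/t\le1-K(1-r^2)\le\frac{\mu r^2}{2(1-r)}=\mu\frac{(t-y)^2}{2yt}.\qquad\square
$$

**Lemma 2 (Outlier removal, after [12]).** *If all $\|\psi_i\|\le N$, the deletion loop in Algorithm 1 removes at most $k\sqrt N\log(1+9B^2N^3)$ indices. For $\|w-w^*\|\le3B$, put $\Delta_i=\langle w-w^*,\psi_i\rangle$ and $V=\sum_{i\in I}|\Delta_i|$. At termination,*

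$$
\sum_{i\in I}\Delta_i^2\le N^{-1/4}(1+V)^2.
$$

**Proof.** A deletion multiplies $\det\Sigma_I$ by $1-\psi_i^\top\Sigma_I^{-1}\psi_i\le e^{-1/\sqrt N}$. The quantity $(3B)^{2k}\det\Sigma_I$ starts at most $(1+9B^2N^3)^k$ and never falls below one. This proves the first claim.

At termination, Cauchy–Schwarz gives, for $i\in I$,

$$
|\Delta_i|\le N^{-1/4}\Big(1+\sum_{j\in I}\Delta_j^2\Big)^{1/2}\le N^{-1/4}(1+V).
$$

Multiply by $|\Delta_i|$ and sum. $\square$

For a real function $\delta(u)=\int e^{i\omega u}\hat\delta(\omega)\,d\omega$, write $\|\delta\|_*=\int|\hat\delta|$. Clearly $\|\delta\|_\infty\le\|\delta\|_*$. Cauchy–Schwarz and Plancherel give the classical bound $\|\delta\|_*^2\le C\|\delta\|_2\|\delta'\|_2$.

**Lemma 3 (Removing low frequencies).** *Fix $c\in(0,\pi)$. For every $\gamma>0$ and every $\delta$ with $\|\delta\|_*<\infty$, there is a real function $\delta^\sharp$ such that:*

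- *$\|\delta^\sharp\|_*\le C_c\|\delta\|_*$;*
- *the Fourier transform of $\delta^\sharp$ vanishes on $(-\gamma/2,\gamma/2)$;*
- *$\delta^\sharp(u)=\delta(u)$ unless $\gamma u\in[-c,c]\pmod{2\pi}$.*

**Proof.** Take a smooth real periodic function $\beta(\theta)=1+\sum_{j\ne0}\beta_je^{ij\theta}$ supported in that arc. Let $\delta_{\rm low}$ be the part of $\delta$ with frequencies $|\omega|<\gamma/2$. Set

$$
\delta^\sharp(u)=\delta(u)-\delta_{\rm low}(u)\beta(\gamma u)
=(\delta-\delta_{\rm low})(u)-\sum_{j\ne0}\beta_je^{ij\gamma u}\delta_{\rm low}(u).
$$

All three claims follow, with $C_c=1+\sum_{j\ne0}|\beta_j|$. $\square$

**Lemma 4 (Gaussian lifting, after [15, 18]).** *For large $m$ and any $\omega\ge m^{0.6}/2$, two samples on average from the problem in Assumption 3 suffice to generate a pair $(X,\theta)$ with $X\sim\mathcal N(0,I_m)$ and the following property. For LWE input,*

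$$
\theta=\omega\langle z,X\rangle/\sqrt m+e\pmod{2\pi},
$$

*where $e\sim\mathcal N(0,4\pi^2\nu_m^2)$ is independent of $X$. For uniform input, $\theta$ is uniform and independent of $X$.*

**Proof.** Let $\varsigma=\omega/(2\pi\sqrt m)$, let $\phi$ be the density of $\mathcal N(0,\varsigma^2I_m)$, and put $\bar\phi(a)=\sum_{j\in\mathbb Z^m}\phi(a+j)$. Poisson summation gives $\bar\phi\le(1+3e^{-2\pi^2\varsigma^2})^m\le2$.

Accept an input $(a,y)$ with probability $\bar\phi(a)/2$, which averages to $\frac12$. Then draw $j$ with probability $\phi(a+j)/\bar\phi(a)$, one coordinate at a time. The vector $a+j$ has density $\phi$. Output $X=(a+j)/\varsigma$ and $\theta=2\pi y$. The claim follows because $\langle z,j\rangle$ is an integer. $\square$

## C Proofs of Section 3

Concavity of $F(\cdot|x)$ on $[0,\infty)$ gives, for $b>0$ and $\tau\ge0$,

$$
F(b|x)-F(\tau|x)\le F(b|x)(1-\tau/b)_+. \tag{5}
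$$

**Proof of Proposition 1.** Since $1-\tau/b\le b/(4\tau)$, the expected loss of coverage is at most $\mathbb E h_+/(4\tau)=1/(4K)$. $\square$

**Proof of Proposition 2.** Put $t(x)=h^*(x)_+/\lambda^*\in[0,1]$, $c(x)=F(h^*(x)|x)$ and $\ell=\mathbb E[\chi t]/\mathbb E\chi$. If $\ell=0$, the loss is zero. Otherwise write $\ell=y(2-y)$ with $y\in(0,1]$, and note that $\tau=K\ell\lambda^*$. We claim that

$$
c-F(\tau|x)\le\mu\Big\{\frac t{2y}-c+\frac y2\cdot\frac{\lambda^*F(\sigma|x)}\sigma\Big\}+3M\sigma. \tag{6}
$$

If $h^*(x)\ge\sigma$, then (5) and Lemma 1 bound the left side by $\mu\{ct/(2y)-c+yc/(2t)\}$. Now use $c\le1$ and the concavity bound $c/t\le\lambda^*F(\sigma|x)/\sigma$. If $h^*(x)<\sigma$, then $c\le M\sigma$, and (6) follows from $\mu\le2$.

Multiply (6) by $\chi$, take expectations, and apply (3). The result follows because $\ell/(2y)+y/2=1$ and $\mu y\le2$. $\square$

## D Proofs of Section 4

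**Proof of Theorem 1.** Write $f^*=\lambda^*$ and $h^*=h_{w^*}$. Since $h^*$ is positive somewhere, $1/M\le\lambda^*\le M$. Some grid value therefore equals $\lambda=(1-\zeta)\lambda^*$ with $\zeta\in[\sigma,2\sigma]$. We analyze that run.

**Step 1: A pointwise inequality.** Fix $x$ and put $b=h^*(x)$. For $s,t\ge0$, define

$$
a(s)=1-\lambda^*p(s|x),\qquad r(t)=\int_{b_+}^ta(s)\,ds,\qquad
a_\sigma(t)=\frac1\sigma\int_t^{t+\sigma}a(s)\,ds.
$$

The function $a$ is nondecreasing. By realizability, it is nonpositive below $b_+$ and nonnegative above $b_+$. Thus $r(t)$ is the integral of $|a|$ between $b_+$ and $t$. Monotonicity of $a_\sigma$ and the $M$-Lipschitz property of $F$ give

$$
a_\sigma(t)(t-b_+)\ge\int_{b_+}^ta_\sigma(s)\,ds\ge r(t)-M^2\sigma.
$$

The conditional mean of $g_\lambda(t,S)$ is $\bar g(t)=\zeta+(1-\zeta)a_\sigma(t)$. It lies in $[-M^2,1]$, and is at least $\sigma$ if $b<0$. For any real $t$, the decomposition $t-b=(t_+-b_+)+b_--t_-$ now yields

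$$
\bar g(t_+)(t-b)\ge\tfrac12r(t_+)+\sigma(t_++b_-)-\bar g(0)t_--3M^2\sigma.
$$

Let $\tilde t=\min(t_+,M)$, so that $0\le r(\tilde t)\le\min(r(t_+),M)$. Multiply the last display by $v(t)$, and use $v(t)t_-=\xi\chi(t)$ and $|t-b|\le t_++b_-+t_-+M$. We obtain

$$
v(t)\bar g(t_+)(t-b)\ge Q(x,t)+\sigma v(t)|t-b|, \tag{7}
$$

where

$$
Q(x,t)=\tfrac12v(t)r(\tilde t)-\xi\chi(t)\bar g(0)-5M^2\sigma,\qquad |Q|\le3M^2.
$$

**Step 2: Finding a good center.** Call $w$ *good* if $\mathbb E Q(X,h_w(X))\le\sigma$. Consider a recorded center that is not good, and use the notation of Lemma 2.

Given the covariates, $I$ is fixed and the scores are independent. Since $|g_\lambda|\le M/\sigma$, Lemma 2 and Chebyshev's inequality show that $N\langle G,w-w^*\rangle$ is within $\sigma(1+V)$ of its conditional mean, except with probability $M^2\sigma^{-4}N^{-1/4}$. By (7), that mean is at least $\sum_{i\in I}Q(X_i,h_w(X_i))+\sigma V$.

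Also, all $\|\psi_i\|\le N$ except with probability $1/N$. Outside these two events, the terms $\sigma V$ cancel and

$$
\langle G,w-w^*\rangle\ge\frac1N\sum_{i=1}^NQ(X_i,h_w(X_i))
-\frac{3M^2k\log(1+9B^2N^3)}{\sqrt N}-\frac\sigma N.
$$

Apply Hoeffding's inequality to the first term and take a union bound over the $T$ steps. For a sufficiently large polynomial $N$, the following holds except with probability $\varepsilon/(8(KM+1))$: at every recorded center that is not good,

$$
\langle G,w-w^*\rangle\ge\sigma/2\qquad\text{and}\qquad\|G\|\le MN/\sigma.
$$

Each such cut retains the ball of radius $\sigma^2/(2MN)$ about $w^*$. So do the cuts with $G=w$. Every ellipsoid step multiplies the volume by at most $e^{-1/(2k+2)}$. Hence a good center is recorded within $T$ steps.

**Step 3: From a good center to prediction sets.** Fix a good $w$, and evaluate $v,\chi,\tilde t$ at $t=h_w(X)$. Then

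$$
\tfrac12\mathbb E[v\,r(\tilde t)]-\xi\,\mathbb E[\chi\bar g(0)]\le6M^2\sigma=\xi^2.
$$

This has two consequences. First, $r\ge0$ gives $\mathbb E[\chi\{\lambda F(\sigma|X)/\sigma-1\}]\le\xi$. Replacing $\lambda$ by $\lambda^*$ adds at most $2M^2\sigma\le\xi$, so (3) holds.

Second, $\bar g(0)\le1$ and $1-\chi\le v$ give $\mathbb E[(1-\chi)r(\tilde t)]\le4\xi$. For every $\eta>0$,

$$
|\tilde t-h^*_+|\le\mathrm{Leb}\{s\ge0:|a(s)|\le\eta\}+r(\tilde t)/\eta.
$$

The margin condition with $\eta=\xi^{2/3}$ therefore gives

$$
\mathbb E\big[(1-\chi)|\tilde t-h^*_+|\big]\le5M\xi^{1/3}. \tag{8}
$$

Take $\tau\le KM$ from Proposition 2, or $\tau=0$ if $\mathbb E\chi=0$, and round it up to the grid. Since $\tilde t=0$ whenever $\chi>0$, we have $h_{w,\tau}=(1-\chi)\tilde t+\chi\tau$. By concavity, its conditional coverage is at least $(1-\chi)F(\tilde t|X)+\chi F(\tau|X)$. Proposition 2 and (8) give

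$$
2\mathbb E h_{w,\tau}\le K\cdot\mathrm{OPT}+12M\xi^{1/3},\qquad
\Pr(S>h_{w,\tau}(X))\le\kappa(K)\alpha+8M^2\xi^{1/3}.
$$

Both error terms are at most $\varepsilon/4$.

There are polynomially many candidates, all with values in $[0,KM+1]$. By Hoeffding's inequality, the final sample estimates all their lengths and miscoverages within $\varepsilon/8$, except with probability $\varepsilon/(8(KM+1))$. The selected candidate then meets both targets within $\varepsilon/2$. The failure events add at most $\varepsilon/2$ to either expectation. $\square$

## E Proofs of Section 5

**Proof of Proposition 3.** We take $\hat y=0$ and $Y=\pm S$ with a fair sign. Constants below do not depend on $m$.

**Step 1: A smooth periodic family.** Represent $W$ as an even step function of a uniform angle $\theta\in\mathbb R/2\pi\mathbb Z$, nonincreasing on $[0,\pi]$. Smooth its jumps over intervals of width $\eta$, keeping it even and monotone, to obtain $W_\eta$.

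Let $\iota$ be smooth and nonincreasing, equal to one on $(-\infty,1-\eta]$ and zero on $[1+\eta,\infty)$, with $\int_0^\infty\iota=1$. Put $A=2+2\max W$ and

$$
q(s|\theta)=\frac{1-\eta}{W_\eta(\theta)}\,\iota\Big(\frac s{W_\eta(\theta)}\Big)+\frac{\eta e^{-s}}{1-e^{-A}},\qquad s\le A.
$$

On $[0,A]$ this is a positive probability density. Its values at negative $s$ serve only to define negative thresholds. We have $\partial_sq<0$, and $q\to\infty$ as $s\to-\infty$. Let $t(\theta)\le1$ solve $q(t|\theta)=1$, and define

$$
\mathrm{cov}(\theta)=\int_0^{t(\theta)_+}q(s|\theta)\,ds,\qquad
\ell_q=\mathbb E\,t(\theta)_+,\qquad \bar q(s)=\mathbb E\,q(s|\theta).
$$

As $\eta\to0$, bounded convergence gives

$$
\mathbb E\,\mathrm{cov}\to1-\alpha,\qquad \ell_q\to\ell,\qquad
\bar q(0)\to\mathbb E[1/W],\qquad \Pr_{S\sim\bar q}(S>K\ell_q)\to\mathrm{mis}_K(W).
$$

Moving the pair of jumps across $1$ by a small amount changes the first limit in either direction, and $\mathbb E\,\mathrm{cov}$ is continuous in their position. By the intermediate value theorem, a displacement tending to zero with $\eta$ makes $\mathbb E\,\mathrm{cov}=1-\alpha$ exactly. Fix $\eta$ so small that, in addition,

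$$
q(0|0)<1<q(0|\pi),\qquad \Pr_{S\sim\bar q}(S>K\ell_q)>\alpha', \tag{9}
$$

and, in case (ii), $\bar q(0)<1$. All further limits are as $m\to\infty$.

**Step 2: Hiding the angle.** Let $X\sim\mathcal N(0,I_m)$, $u=\langle z,X\rangle/\sqrt m$, $\gamma=m^{0.6}$ and $R=\log m$. With $e$ as in Lemma 4, put

$$
p_0(s|u)=\mathbb E_{J,e}\,q\big(s\,\big|\,(\gamma+J)u+e\big).
$$

The frequency perturbation $J$ and the multiplier are as follows.

- In case (i), $J=0$ and $f^*=1-u^2/R^2$.
- In case (ii), $J\sim\mathcal N(0,R^{-2})$ conditioned on $|J|\le1$, and $f^*=1$.

In both cases $f^*\in\mathcal F$. Moreover, $p_0(s|u)-q(s|\gamma u)\to0$ and $f^*\to1$, uniformly for bounded $s$ and $u$.

Choose $c_0>0$ with $4c_0\max_\theta q(0|\theta)\le1$. Let $\vartheta$ be smooth, with $\vartheta(y)=c_0$ for $y\le0$, $\vartheta(y)=y$ for $y\ge2c_0$, and values in $[c_0,2c_0]$ in between. We work first with the positive multiplier $\tilde f=\vartheta(f^*)$.

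We claim that there are a constant $c>0$ and $R_1=\Theta(R)$ such that, for large $m$,

$$
\tilde f(u)p_0(0|u)\le1-c\quad\text{on}\quad
U=\{|u|\ge R_1\}\cup\{\gamma u\in[-c,c]\bmod2\pi\}. \tag{10}
$$

In case (i), this follows from $q(0|0)<1$, from $\tilde f\le1$, and from $\tilde f=c_0$ for $|u|\ge R$.

In case (ii), $p_0(0|u)=\mathbb E\,q(0|\gamma u+Zu/R)+o(1)$ uniformly in $u$, where $Z$ is standard normal. The expectation tends to $\bar q(0)<1$ as $|u|/R\to\infty$, uniformly in the phase. This handles the tails.

For the arcs, $q(0|\theta)$ is even and nondecreasing on $[0,\pi]$, while a centered wrapped normal density is even and nonincreasing there. Chebyshev's integral inequality gives $\mathbb E\,q(0|Zy)\le\bar q(0)$ for every $y$. Lipschitz continuity in the phase then proves (10).

**Step 3: A polynomial threshold.** Let $h_0(u)$ be the unique solution of $\tilde f(u)p_0(h_0|u)=1$. It lies in a fixed interval $[-C,1]$, on which $\partial_sp_0$ is bounded and bounded away from zero. By (10), $h_0\le-c'$ on $U$ for some constant $c'>0$.

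In the variables $(s,\gamma u)$, each derivative of $\tilde fp_0$ is bounded on this range, uniformly in $m$. Implicit differentiation gives $|h_0^{(j)}|\le C_j\gamma^j$.

Let $D=\lceil m^{0.7}\rceil$. Jackson's theorem gives a polynomial $P_1$ of degree at most $D$ whose distance from $h_0$ on $[-4R_1,4R_1]$ is at most $C_j'(\gamma R_1/D)^j$. With $j=60$, this is at most $m^{-5}$ for large $m$. Set

$$
P(u)=P_1(u)-\big(u/(3R_1)\big)^{4D}.
$$

Then $|P-h_0|\le m^{-4}$ on $[-2R_1,2R_1]$, and Markov's polynomial inequality gives $|P'|=O(D^2)$ there.

Also $P<0$ throughout $U$. For $|u|\le4R_1$, this follows from $P\le P_1\le h_0+m^{-5}$. For $|u|=4R_1y$ with $y\ge1$, it follows from Chebyshev's growth bound, which gives $|P_1(u)|\le C(2y)^D<(4y/3)^{4D}$.

**Step 4: Making the polynomial exactly optimal.** Fix a smooth cutoff $\rho\ge0$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Fix a smooth $\varphi_0$, equal to one for $s\le2$, with $\int_0^A\varphi_0=0$. Define

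$$
\delta_0(u)=\rho(u/R_1)\Big\{\frac1{\tilde f(u)}-p_0(P(u)|u)\Big\},\qquad
p_1(s|u)=p_0(s|u)+\delta_0^\sharp(u)\varphi_0(s),
$$

where $\delta_0^\sharp$ comes from Lemma 3, applied with the arc in (10).

The function $\delta_0$ has support of length $O(R)$, size $O(m^{-4})$ and derivative $O(m^2)$. Hence $\|\delta_0\|_*$ and $\|\delta_0^\sharp\|_*$ are $o(1)$. For large $m$, $p_1$ is therefore strictly decreasing in $s$ and is a positive density on $[0,A]$.

Outside $U$, we have $\tilde f(u)p_1(P(u)|u)=1$ exactly. On $U$, we have $P<0$ and $\tilde f(u)p_1(0|u)<1$. In both situations, $P(u)$ maximizes $\tilde f(u)F(t|u)-t_+$. Wherever $f^*\ne\tilde f$, both are at most $2c_0$, and for both the maximizers are exactly $t\le0$. So $P$ is also optimal for $f^*$.

**Step 5: Making coverage exactly valid.** Let $c_1(u)$ be the conditional coverage of $P$ under $p_1$. Both $P(u)-t(\gamma u)$ and $c_1(u)-\mathrm{cov}(\gamma u)$ tend to zero locally uniformly, and $P_+\le1$. The Riemann–Lebesgue lemma gives

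$$
\mathbb E P(u)_+\to\ell_q,\qquad
\mathbb E\big[u^j\{c_1(u)-(1-\alpha)\}\big]\to0\quad(j=0,1,2). \tag{11}
$$

By (9), there are $s_0>0$ and a nonzero smooth periodic bump $\beta_1\ge0$ near $\pi$ such that $P(u)>s_0$ wherever $\rho(u)\beta_1(\gamma u)\ne0$, for large $m$. Fix a smooth $\varphi_1$ supported in $(0,s_0)\cup(2,A)$, with $\int_0^{s_0}\varphi_1=1$ and $\int_0^A\varphi_1=0$. Put

$$
\delta_1(u)=(a_0+a_1u+a_2u^2)\rho(u)\beta_1(\gamma u),\qquad
p(s|u)=p_1(s|u)+\delta_1^\sharp(u)\varphi_1(s).
$$

The matrix $(\mathbb E[u^{i+j}\rho(u)\beta_1(\gamma u)])_{i,j=0}^2$ has a positive definite limit. By (11), we can choose $a_0,a_1,a_2=o(1)$ so that

$$
\mathbb E\big[u^j\{c_1(u)+\delta_1(u)-(1-\alpha)\}\big]=0\quad(j=0,1,2). \tag{12}
$$

Since $\beta_1$ has summable Fourier coefficients, $\|\delta_1^\sharp\|_*=o(1)$. Thus $p$ is a bounded positive density on $[0,A]$, with $\partial_sp\le-c''<0$ there.

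This last perturbation vanishes at $s=0$ and at $s=P(u)_+$, so $P$ remains optimal. It changes the conditional coverage by exactly $\delta_1(u)$. Indeed, $\delta_1^\sharp=\delta_1$ outside $U$, while on $U$ the set is empty and $\delta_1=0$. For any quadratic $f$, the function $\mathbb E[f(X)|u]$ is a polynomial of degree at most two. So (12) gives exact validity.

Let $\mathcal D_z$ be the distribution with score density $p(\cdot|u)$ on $[0,A]$. It satisfies the margin condition: if $|f^*p-1|\le\eta'\le\frac12$, then $s\le A$ and $f^*$ is bounded below by a positive constant, so these $s$ occupy length $O(\eta')$.

Let $\Psi$ list the $k$ orthonormal Hermite polynomials in $X$ of degree at most $4D$, each divided by $\sqrt k$. Then $P(u)=\langle w^*,\Psi(X)\rangle$ with $\|w^*\|^2=k\,\mathbb E P(u)^2$. Since $|P(u)|\le C(1+|u|)^{4D}$, we may take

$$
\log k,\ \log B=O(m^{0.7}\log m).
$$

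Thus $\mathcal D_z$ satisfies Assumptions 1 and 2 with a fixed $M$, and $\mathrm{OPT}\to2\ell_q$.

**Step 6: Simulating the instance.** Write $\delta_j^\sharp(u)=\epsilon_j\mathbb E\cos(\omega_ju+\phi_j)$ for $j=0,1$. Here $\epsilon_j=\|\delta_j^\sharp\|_*=o(1)$, and $(\omega_j,\phi_j)$ is a random pair with $\omega_j\ge\gamma/2$. Fix $\eta_0\in(0,\frac12)$ with $q\ge2\eta_0/A$ on $[0,A]$. Choose a frequency and a score density according to this table.

| Probability | Frequency | Density of $S$ given $\theta$ |
|---|---|---|
| $1-2\eta_0$ | $\gamma+J$ | $\{q(s\mid\theta)-2\eta_0/A\}/(1-2\eta_0)$ |
| $\eta_0$, for each $j=0,1$ | $\omega_j$ | $1/A+(\epsilon_j/\eta_0)\exp(2\pi^2\nu_m^2)\cos(\theta+\phi_j)\varphi_j(s)$ |

These are probability densities on $[0,A]$ for large $m$. Generate $(X,\theta)$ at the chosen frequency by Lemma 4, and then draw $S$.

We have $\mathbb E\cos(y+e)=\exp(-2\pi^2\nu_m^2)\cos y$, so LWE input produces exactly $\mathcal D_z$. Uniform input produces the distribution $\mathcal D_0$ in which $S\sim\bar q$ is independent of $X$.

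**Step 7: The distinguisher.** Let $\tau=K\ell_q$, which is less than $A$ by (9). For sets $C$, define

$$
\Lambda(C)=\Pr(Y\notin C(X))+\tfrac12\bar q(\tau)\,\mathbb E\,\mathrm{len}\big(C(X)\cap[-A,A]\big).
$$

Under $\mathcal D_0$, the test label is independent of $(C,X)$ and has density $\bar q(|y|)/2$. So $\Lambda$ is minimized by $[-\tau,\tau]$, and every algorithm has

$$
\Lambda\ge\Pr_{S\sim\bar q}(S>\tau)+\bar q(\tau)\tau. \tag{13}
$$

Under $\mathcal D_z$, a solution of the $(K,\alpha')$ Problem has

$$
\Lambda\le\alpha'+\varepsilon+\bar q(\tau)\{\tau+\varepsilon/2+o(1)\}. \tag{14}
$$

By (9), these bounds differ by a positive constant for a sufficiently small fixed $\varepsilon$.

Run the algorithm on simulated data, stopping it at its time bound. Draw one test pair and an independent $Y'$ uniform on $[-A,A]$. The bounded statistic

$$
\mathbf 1[Y\notin C(X)]+A\bar q(\tau)\mathbf 1[Y'\in C(X)]
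$$

has mean $\Lambda$. Accepting with probability proportional to it gives constant advantage. The choices of table rows, frequencies and phases are independent of the input, so by averaging they can be fixed as advice. The total time is $\mathrm{poly}(k)=2^{o(m^{0.8})}$, contradicting Assumption 3.

**Step 8: Statistical queries.** We use the near-orthogonality argument of [20]. Take $e^{\Omega(m)}$ secrets with pairwise $|\langle z,z'\rangle|\le m/2$. Such a family exists by Hoeffding's inequality and a union bound.

For each $s\in[0,A]$, the function $u\mapsto p(s|u)-\bar q(s)$ is the Fourier transform of a measure of total variation $O(1)$, supported on $|\omega|\ge\gamma/2$. For two such frequencies and distinct secrets in the family,

$$
\big|\mathbb E\,e^{i\langle\omega z-\omega'z',X\rangle/\sqrt m}\big|
\le e^{-(\omega^2+\omega'^2)/4}\le e^{-\gamma^2/8}.
$$

Since $\bar q$ is bounded below, the functions $d\mathcal D_z/d\mathcal D_0-1$ have a Gram matrix in $L^2(\mathcal D_0)$ with operator norm $O(1+2^me^{-\gamma^2/8})=O(1)$. Therefore every query $|\varphi|\le1$ satisfies

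$$
\sum_z\big(\mathbb E_{\mathcal D_z}\varphi-\mathbb E_{\mathcal D_0}\varphi\big)^2=O(1).
$$

Fix the algorithm's random seed, and answer each query by its expectation under $\mathcal D_0$. The number of queries and the inverse tolerance are $\mathrm{poly}(k)=e^{o(m)}$. So these answers are all admissible for a $1-o(1)$ fraction of the secrets.

Treat the miscoverage indicator of the output as one more query. The expected length of the output is the same under $\mathcal D_z$ and $\mathcal D_0$. Averaging over secrets and seeds shows that (13) holds up to $o(1)$, contradicting (14). $\square$

**Proof of Theorem 2.** Choose $r$ so that the factor in braces in (4) exceeds $\kappa'$, and put $\alpha_0=r^2/(2-r)$. In Example 2, increase the value $1-r$ slightly, so that $\mathbb E[1/W]<1$. Then decrease the value $1$ slightly and replace $\infty$ by a large finite number. By continuity, we can keep both $\mathbb E[1/W]<1$ and $\mathrm{mis}_K(W)>\kappa'\alpha_0$. Proposition 3(ii) gives hardness at level $\alpha_0$.

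For $\alpha<\alpha_0$, use a hard instance with probability $\pi_0=\alpha/\alpha_0$. Otherwise draw $X$ from a separate region with its own indicator feature, and let $S$ be uniform on $[0,\varepsilon]$, where $\varepsilon\le\frac12$. With threshold $\varepsilon$ on that region and $f^*=1$, the mixture satisfies Assumptions 1 and 2 at level $\alpha$, for a larger fixed $M$.

A $(K,\kappa'\alpha)$ solution for the mixture restricts to a $(K,\kappa'\alpha_0)$ solution for the hard instance, with additive errors at most $(2K+1)\varepsilon/\pi_0$. Both samples and queries can be simulated, so this is impossible for a sufficiently small fixed $\varepsilon$. $\square$

**Proof of Theorem 3.** By Proposition 1, $\tau=K\cdot\mathrm{OPT}/2\le KM$ has miscoverage at most $\alpha+1/(4K)$. We may assume $\varepsilon<\frac12$. Run split conformal prediction at miscoverage level $\alpha+1/(4K)+\varepsilon/2$, and cap its threshold at $KM$. By Hoeffding's inequality, the threshold exceeds $\tau$ with probability $e^{-\Omega(n\varepsilon^2)}$, and the cap matters only on that event. Polynomially many samples therefore give both guarantees.

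For the lower bound, use Example 1 with the values $\eta$, $1-\eta$ and $1/\eta$. For small $\eta$ we have $\mathrm{mis}_K(W)>\alpha'$, and Proposition 3(i) applies. $\square$
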